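# Approximate Counterfactual Stability Forces Approximately Gumbel-Max Counterfactuals, with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Oberst and Sontag proved that the Gumbel-Max structural causal model (SCM) is counterfactually stable. We strengthen their theorem to a quantitative equivalence. Consider any mechanism that can generate every distribution on $k$ categories and violates stability with probability at most $\varepsilon$. The joint probability it assigns to an observed event and a counterfactual event is within $14\sqrt\varepsilon$ of the Gumbel-Max value, for every $k$. This rate is optimal for all $k\ge4$, while for $k\in\{2,3\}$ the optimal rate is linear. The whole joint law of the two outcomes is within $300\,k^{1/4}\sqrt\varepsilon$ of the Gumbel-Max law in total variation, and neither exponent can be improved. In particular, the worst-case total variation error vanishes exactly when $\varepsilon\sqrt k\to0$. We apply the result to counterfactual trajectories in Markov decision processes.

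## 1 Introduction

Suppose a model reports that a patient who died would probably have survived under another treatment. How far can the report be trusted if the assumption behind it fails for a small fraction of patients? Experiments cannot tell us, since no patient is seen under both treatments.

For categorical outcomes, a common assumption is the *counterfactual stability* of Oberst & Sontag (2019). It lets an intervention change the outcome from $i$ to $j$ only if it raises the odds of $j$ against $i$. Their main theorem (Theorem 2) says that the Gumbel-Max SCM has this property. To justify using that model, one needs the opposite direction, in a form that tolerates exceptions.

Their paper closes by asking how sensitive counterfactuals are to the choice of SCM, and which other stable SCMs can model every discrete distribution. Later work bounds counterfactuals under exact stability on a fixed finite set of interventions (Haugh & Singal, 2023; Lally et al., 2026a), or obtains uniqueness after assuming additive noise (Ravfogel et al., 2025). We know of no earlier bound on the distance from an approximately stable mechanism to Gumbel-Max.

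Our main contribution is such a bound. Let $\varepsilon(f)$ be the largest probability with which a mechanism $f$ violates stability, and let $d_{\rm TV}(f)$ be the distance between its counterfactuals and those of Gumbel-Max. With no assumption on the form of $f$ or its noise, we prove

$$\varepsilon(f)\ \le\ d_{\rm TV}(f)\ \le\ 300\,k^{1/4}\sqrt{\varepsilon(f)}. \tag{1}$$

The left inequality restates the theorem of Oberst and Sontag, and the right inequality is new. For queries about events, such as "died, but would have been discharged", we remove the dependence on $k$. Our second contribution is a pair of constructions showing that the exponents are optimal.

Section 2 fixes notation and Section 3 states the results. Section 4 covers related work, and Section 5 gives the application to trajectories. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Categorical Mechanisms

**Notation:** We write $[k]=\{1,\dots,k\}$, with $k\ge2$, and $\Delta_k$ for the set of distributions on $[k]$. For vectors with nonnegative entries, $|w|=\sum_iw_i$, and both $v\le w$ and the maximum $v\vee w$ are coordinatewise. The law of $X$ is $\mathcal L(X)$, and TV is total variation distance (half the $\ell_1$ distance).

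**Definition 1 (Mechanism).** A mechanism consists of a noise variable $U$ and a map $f$ such that, for every $p\in\Delta_k$, the outcome $Y_p=f(p,U)$ is a random variable with law $p$. For a nonzero vector $w\ge0$ we put $Y_w=Y_{w/|w|}$.

If the observed intervention induces $p$ and the alternative induces $q$, the counterfactual distribution after observing $i$ is $\mathcal L(Y_q\mid Y_p=i)$.

**Definition 2 (Gumbel-Max).** Let $g_1,\dots,g_k$ be independent standard Gumbel variables, so that the $E_j=e^{-g_j}$ are standard exponentials. The Gumbel-Max mechanism has outcomes

$$G_w=\arg\max_j\,(\log w_j+g_j)=\arg\max_j\, w_j/E_j .$$

### 2.2 Counterfactual Stability

Stability forbids a switch from $i$ to $j$ when $q_i/p_i\ge q_j/p_j$. Clearing denominators, the forbidden switches form the set

$$V(p,q)=\{(i,j): i\ne j,\ q_ip_j\ge p_iq_j\}.$$

The theorem of Oberst and Sontag is that $P\big((G_p,G_q)\in V(p,q)\big)=0$. Indeed, if $G_p=i\neq j=G_q$, then almost surely $p_i/E_i>p_j/E_j$ and $q_j/E_j>q_i/E_i$. Multiplying gives $p_iq_j>q_ip_j$.

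### 2.3 Distances Between Counterfactuals

We compare a mechanism with Gumbel-Max in two ways:

$$d_{\rm ev}(f)=\sup_{p,q}\ \max_{A,B\subseteq[k]}\big|P(Y_p\in A,Y_q\in B)-P(G_p\in A,G_q\in B)\big|,$$

$$d_{\rm TV}(f)=\sup_{p,q}\ {\rm TV}\big(\mathcal L(Y_p,Y_q),\mathcal L(G_p,G_q)\big).$$

The first covers quantities such as the probability of necessity and sufficiency. The second is at least as large. Since both pairs have first marginal $p$, their total variation distance equals the distance between the two counterfactual distributions, averaged over the observed outcome.

## 3 Approximately Stable SCMs

### 3.1 Approximate Counterfactual Stability

**Definition 3 ($\varepsilon$-Stability).** For $\varepsilon\in[0,1]$, a mechanism is $\varepsilon$-stable if

$$P\big((Y_p,Y_q)\in V(p,q)\big)\le\varepsilon\qquad\text{for all }p,q\in\Delta_k.$$

The least such $\varepsilon$ is denoted $\varepsilon(f)$.

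The case $\varepsilon=0$ is counterfactual stability. For $\varepsilon>0$ the exceptional event may depend on $(p,q)$, so there need not be any value of the noise at which all comparisons are stable. Because Gumbel-Max gives $V(p,q)$ probability zero, $\varepsilon(f)\le d_{\rm TV}(f)$.

### 3.2 Counterfactual Events

**Theorem 1.** For every $k$, every $\varepsilon$-stable mechanism satisfies $d_{\rm ev}(f)\le14\sqrt\varepsilon$.

The idea is to move from $p$ towards $q$ along the weights $p\vee tq$, in $N$ steps. In each step we raise the weights outside $B$ first and those in $B$ afterwards. This expresses the counterfactual probability through interventional probabilities, which all mechanisms share. Violations of stability cost $O(N\varepsilon)$, and near-ties cost $O(1/N)$.

### 3.3 The Full Counterfactual Distribution

**Theorem 2.** Let the mechanism be $\varepsilon$-stable, and let $q$ have at most $b$ nonzero entries. Then, for every $p$,

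$${\rm TV}\big(\mathcal L(Y_p,Y_q),\mathcal L(G_p,G_q)\big)\le300\,b^{1/4}\sqrt\varepsilon .$$

Taking $b=k$ gives (1). Theorem 2 does not follow from Theorem 1 by comparing norms, which would lose a factor $\sqrt k$. Instead we raise a *random* set of weights in each step, and show that the mechanism reacts as though a fixed set of categories were waiting to overtake the current outcome. The factor $\sqrt k$ is then paid on violations but not on near-ties.

### 3.4 Optimality

Let $D_{\rm ev}(k,\varepsilon)$ and $D_{\rm TV}(k,\varepsilon)$ be the suprema of $d_{\rm ev}$ and $d_{\rm TV}$ over all $\varepsilon$-stable mechanisms on $k$ categories.

**Theorem 3.** There are absolute constants $c,K>0$ such that the following hold for $0<\varepsilon\le1$.

(a) If $k\ge4$, then $D_{\rm ev}(k,\varepsilon)\ge c\sqrt\varepsilon$.

(b) For every $k\ge 2$,
$$D_{\rm TV}(k,\varepsilon)\ge1-\varepsilon-\frac{K}{k\varepsilon^2}\qquad\text{and}\qquad D_{\rm TV}(k,\varepsilon)\ge c\min\{1,\varepsilon\sqrt k\}.$$

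(c) If $k\in\{2,3\}$, then $\varepsilon/6\le D_{\rm ev}(k,\varepsilon)\le D_{\rm TV}(k,\varepsilon)\le9\varepsilon$.

For (a), we perturb the pairwise comparisons between categories by an amount $s$. A counterfactual probability moves by order $s$, while cyclic comparisons have probability only $O(s^2)$. For (b), we restrict the Gumbel noise to $O(k/\varepsilon^2)$ values. These suffice to imitate every single distribution, but cannot spread over order $k^2$ pairs of outcomes.

**Corollary 1.** Uniformly in $k\ge4$, we have $D_{\rm ev}(k,\varepsilon)=\Theta(\sqrt\varepsilon)$. Along any sequence of pairs $(k,\varepsilon)$, we have $D_{\rm TV}\to0$ if and only if $\varepsilon\sqrt k\to0$. If $\varepsilon\sqrt k\to\infty$, then $D_{\rm TV}\to1$.

Thus any bound $D_{\rm TV}=O(k^a\varepsilon^\gamma)$ with $\gamma>0$ must have $\gamma\le1/2$ and $a\ge\gamma/2$. Theorem 2 attains equality in both.

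## 4 Related Work

Haugh & Singal (2023) impose stability through linear constraints on a fixed finite model, and show that it does not single out Gumbel-Max there. This is consistent with our results. As in the closing question of Oberst and Sontag, our mechanisms are defined for all distributions, and our proofs use auxiliary ones. Lally et al. (2026a) give closed-form counterfactual bounds for Markov decision processes under stability and a monotonicity condition. Lally et al. (2026b) also allow uncertain transition probabilities.

Yellott (1977) characterized Gumbel noise among models with independent, identically distributed additive noise. Ravfogel et al. (2025) use this characterization to justify Gumbel counterfactuals for language models. That argument is exact and presupposes an argmax form, whereas ours needs neither.

Moulton & Jiang (2018) compute $P(G_p=G_q=i)$ and prove that the resulting collision probabilities are Pareto optimal. Lorberbom et al. (2021) obtain the same formula in the causal setting, and treat mechanisms as couplings of all distributions. The auxiliary weights $p/p_i\vee q/q_i$ come from Moulton and Jiang, and our path $p\vee tq$ extends that device. Broder & Mitzenmacher (2001) prove an exact structure theorem in a similar spirit for sampling from unweighted sets. The subsampling in Theorem 3(b) follows the idea behind small approximately min-wise independent families (Broder et al., 2000).

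Our Lemma 2 is related to AND testing, where Filmus et al. (2020) show that an approximate AND-homomorphism is close to a constant or an AND. Our hypothesis is stronger, because the mechanism also names a winning category. This permits a short proof with linear loss. Lemma 3 uses a complex Riesz product, a classical tool of harmonic analysis.

## 5 Application to Counterfactual Trajectories

Consider a finite Markov decision process with $S_{t+1}=f(P(\cdot\mid S_t,A_t),U_t)$, where the $U_t$ are independent copies of $U$. Run a behavior policy and a target policy from the same initial state with the same $U_t$. The policies may depend on history. The initial state and any action noise are independent of the $U_t$, and are specified in the same way for every $f$.

**Corollary 2.** Suppose $f$ is $\varepsilon$-stable and every state-action pair has at most $b$ successors. Over $T$ transitions, the joint law of the observed and counterfactual trajectories is within $300\,T\,b^{1/4}\sqrt\varepsilon$ in total variation of its law under Gumbel-Max.

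This bounds the error in the counterfactual trajectory distribution, averaged over observed episodes. It does not depend on the total number of states.

## 6 Conclusion

Being nearly stable and being nearly Gumbel-Max are quantitatively equivalent. For queries about events, the worst-case error is determined up to absolute constants for all $k$ and $\varepsilon$. For full distributions, the tolerable rate of violations has threshold $k^{-1/2}$.

We have not optimized constants, and our bounds concern one observed and one counterfactual world. We also leave open the exact order of $D_{\rm TV}$ when $k$ grows and $\varepsilon\ll k^{-1/2}$. Up to constants, it lies between $\sqrt\varepsilon+\varepsilon\sqrt k$ and $k^{1/4}\sqrt\varepsilon$.

## Appendix A: Omitted Proofs

### A.1 Interpolating Between Two Interventions

Fix an $\varepsilon$-stable mechanism and $p,q\in\Delta_k$.

For nonzero weight vectors $v\le w$, call $(v,w)$ **broken** if $y=Y_w$ satisfies $v_y=w_y$ and yet $Y_v\ne y$. In that case $v_yw_j\ge w_yv_j$ for all $j$, so $(Y_w,Y_v)$ is a forbidden switch. Hence each fixed pair is broken with probability at most $\varepsilon$. We will repeatedly use the following consequence of the definition.

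$(\star)$ If $p\le v\le w$, the pair $(v,w)$ is not broken, and $w_y=p_y$ at $y=Y_w$, then $Y_v=y$ and $v_y=p_y$.

Fix an integer $N\ge2$. The function $t\mapsto|p\vee tq|$ is continuous, nondecreasing and unbounded, and equals $1$ at $0$. So we can choose $0=t_0<t_1<\dots<t_{N-1}$ such that

$$w^n:=p\vee t_nq\qquad\text{satisfies}\qquad|w^n|=\frac{N^2}{(N-n)^2}.$$

For $1\le n<N$ and $C\subseteq[k]$, let $w^{n,C}$ equal $w^n$ on $C$ and $w^{n-1}$ off $C$. Define

$$\alpha_n=\mathbf 1\{w^n_y=p_y\}\ \text{ at }y=Y_{w^n},\qquad F_n(C)=\mathbf 1\{w^{n,C}_y=p_y\}\ \text{ at }y=Y_{w^{n,C}}.$$

Note that $\alpha_0=1$. Suppose none of the three pairs

$$(w^{n-1},w^{n,C}),\qquad(w^{n,C},w^n),\qquad(t_nq,w^n) \tag{2}$$

is broken. Then

$$\alpha_n\le F_n(C)\le\alpha_{n-1},\qquad\text{and}\qquad \alpha_n=0,\ Y_q\in C\ \Longrightarrow\ F_n(C)=0. \tag{3}$$

The inequalities follow from $(\star)$. For the implication, let $j=Y_{w^n}$. If $\alpha_n=0$, then $w^n_j=t_nq_j>p_j$, so $Y_q=j$. If also $j\in C$, then $w^{n,C}_j=w^n_j$, so $Y_{w^{n,C}}=j$ and $F_n(C)=0$.

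For Gumbel-Max these indicators are explicit. Put

$$Z=\max_ip_i/E_i,\qquad R_j=ZE_j/q_j\in(0,\infty],\qquad R=\min_jR_j.$$

The minimum is attained at $G_q$. For $w\ge p$, almost surely $w$ and $p$ agree at $G_w$ if and only if $\max_jw_j/E_j=Z$. Therefore, under Gumbel-Max, almost surely

$$\alpha_n=\mathbf 1\{R\ge t_n\},\qquad F_n(C)=\mathbf 1\{R\ge t_{n-1},\text{ and }R_j\ge t_n\text{ for all }j\in C\}. \tag{4}$$

**Lemma 1 (Near-Ties).** For $1\le n<N$, let $\beta_n$ be the probability that $R\ge t_{n-1}$ and at least two of the $R_j$ are less than $t_n$. Let $\beta_N=P(R\ge t_{N-1})$. Then $\sum_{n=1}^N\beta_n\le6/N$.

*Proof.* Fix $n<N$, and write $w=w^{n-1}$ and $\tau=\min_jE_j/w_j$. The variable $\tau$ is exponential with rate $|w|$ and independent of $G_w$. Given $\tau$ and $G_w=i$, the variables $E_j-\tau w_j$ for $j\ne i$ are independent standard exponentials.

The event $R\ge t_{n-1}$ means that $G_w$ is some $i$ with $w_i=p_i$. Each such $i$ has probability $p_i/|w|$. Condition on one of them, so that $Z=1/\tau$ and $R_i=p_i/q_i$.

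For $j\ne i$, the inequality $R_j<t_n$ implies $E_j-\tau w_j<\tau(w^n_j-w_j)$. Given $\tau$, the number of such $j$ is thus stochastically dominated by a Poisson variable of mean $\tau(|w^n|-|w|)$. Averaged over $\tau$, that variable is geometric. It is at least $a$ with probability $x^a$, where

$$x=1-\frac{|w|}{|w^n|}\le\frac2{N-n+1}.$$

Let $\sigma_n$ be the $p$-mass of $\{i:t_{n-1}q_i\le p_i<t_nq_i\}$. For $i$ in this set, the event defining $\beta_n$ requires one index $j\neq i$ with $R_j<t_n$. For other $i$ it requires two. Hence

$$\beta_n\le\frac{x^2+\sigma_nx}{|w|}\le\frac4{N^2}+\frac{2\sigma_n}N .$$

Finally, $\sum_n\sigma_n\le1$ and $\beta_N\le1/|w^{N-1}|=1/N^2$. Summing proves the lemma. ∎

### A.2 Proof of Theorem 1

Fix $A,B\subseteq[k]$, and put $C=[k]\setminus B$ and $I=\mathbf 1\{Y_p\in A,Y_q\in B\}$. For $1\le n<N$ let

$$H_n=F_n(C)\,\mathbf 1\{Y_{w^{n,C}}\in A\}-\alpha_n\mathbf 1\{Y_{w^n}\in A\}.$$

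Suppose that neither $(p,w^{n,C})$ nor any pair in (2) is broken. We claim that $H_n\le(\alpha_{n-1}-\alpha_n)I$. By (3) there are three cases.

- If $\alpha_n=1$, then $Y_{w^{n,C}}=Y_{w^n}$ by $(\star)$, and both sides vanish.
- If $F_n(C)=0$, then $H_n=0$ and the right side is nonnegative.
- If $\alpha_n=0$ and $F_n(C)=1$, then $\alpha_{n-1}=1$ and $Y_q\in B$ by (3), and $Y_p=Y_{w^{n,C}}$ by $(\star)$. Both sides equal $\mathbf 1\{Y_p\in A\}$.

One of the four pairs is broken with probability at most $4\varepsilon$, and the two sides always differ by at most $2$. Since $\sum_{n=1}^{N-1}(\alpha_{n-1}-\alpha_n)=1-\alpha_{N-1}\le1$, we obtain

$$\mathbb EI\ge\sum_{n=1}^{N-1}\mathbb EH_n-8(N-1)\varepsilon .$$

Each of the two terms of $H_n$ is a function of a single outcome, so $\mathbb EH_n$ is the same for all mechanisms. We evaluate it under Gumbel-Max, where $H_n=\mathbf 1\{G_p\in A\}(F_n(C)-\alpha_n)\ge0$.

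By (4), $H_n=1$ whenever $G_p\in A$, $G_q\in B$, $R\ge t_{n-1}$, and exactly one $R_j$ is below $t_n$. Lemma 1 therefore gives

$$P(Y_p\in A,Y_q\in B)\ge P(G_p\in A,G_q\in B)-\frac6N-8(N-1)\varepsilon .$$

Replacing $B$ by its complement gives the matching upper bound, because $P(Y_p\in A)=P(G_p\in A)$. Both bounds hold trivially for $N=1$.

For $a,a'>0$, the choice $N=\lceil\sqrt{a/a'}\,\rceil$ gives

$$\frac aN+a'(N-1)\le2\sqrt{aa'}. \tag{5}$$

So the error is at most $2\sqrt{48\varepsilon}\le14\sqrt\varepsilon$. If $\varepsilon=0$, let $N\to\infty$. ∎

### A.3 Two Lemmas on Random Subsets

From now on $C_1,C_2$ are independent uniform subsets of $[k]$, independent of the noise, and $C=C_1\cup C_2$. Thus $C$ contains each category independently with probability $3/4$. Write $\phi_S(C')=\mathbf 1\{C'\cap S=\emptyset\}$.

**Lemma 2 (Nearly Consistent Selection).** Let $J$ assign to each $C'\subseteq[k]$ an element of $C'\cup\{\bot\}$, and let $h(C')=\mathbf 1\{J(C')=\bot\}$. Call $(C_1,C_2)$ *consistent* if

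$$J(C)\in C_s\cup\{\bot\}\ \Longrightarrow\ J(C_s)=J(C)\qquad\text{for }s=1,2.$$

Suppose consistency fails with probability at most $\delta$. Then there is a function $\phi$, equal either to $0$ or to some $\phi_S$, with $P(h(C)\ne\phi(C))\le22\delta$.

*Proof.* For a consistent pair, $h(C)=h(C_1)h(C_2)$ and $J(C)\in\{J(C_1),J(C_2)\}$. In particular, if exactly one of $J(C_1),J(C_2)$ is $\bot$, then $J(C)$ is the other.

Put $\mu=\mathbb Eh(C_1)$ and $\pi_j=P(J(C_1)=j)$. If $\mu^2\le4\delta$, then $\mathbb Eh(C)\le5\delta$, and $\phi=0$ works. Assume $\mu^2>4\delta$, and define

$$S=\{j\in[k]:\pi_j\ge\mu/3\},\qquad\ell=\sum_{j\in[k]\setminus S}\pi_j .$$

First, a pair with $J(C_1)=j$, $J(C_2)=\bot$ and $j\in C_2$ is inconsistent. By independence,
$$\sum_j\pi_j\,P(h(C_2)=1,\ j\in C_2)\le\delta.$$
Keeping the terms with $j\in S$ gives

$$P\big(h(C_2)=1,\ \phi_S(C_2)=0\big)\le3\delta/\mu. \tag{6}$$

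Second, with probability $2\ell\mu$ one of $J(C_1),J(C_2)$ is $\bot$ and the other lies in $[k]\setminus S$. So $P(J(C)\in[k]\setminus S)\ge2\ell\mu-\delta$. Given $C$, any specified element of $C$ lies in $C_1\cap C_2$ with probability $1/3$. If $J(C)$ does so and the pair is consistent, then $J(C_1)=J(C_2)=J(C)$. Consequently

$$\frac{2\ell\mu-\delta}3\le\delta+\sum_{j\in[k]\setminus S}\pi_j^2\le\delta+\frac{\ell\mu}3,$$

and so $\ell\le4\delta/\mu\le\mu$.

If $h(C_2)=0$ and $\phi_S(C_2)=1$, then $J(C_2)\in[k]\setminus S$, which has probability $\ell$. Together with (6), this yields

$$\mathbb E|h(C_2)-\phi_S(C_2)|\le7\delta/\mu,\qquad\mathbb E\phi_S(C_2)\le\mu+\ell\le2\mu .$$

Finally, $\phi_S(C)=\phi_S(C_1)\phi_S(C_2)$, so

$$|h(C_1)h(C_2)-\phi_S(C)|\le h(C_1)\,|h(C_2)-\phi_S(C_2)|+|h(C_1)-\phi_S(C_1)|\,\phi_S(C_2).$$

The right side has expectation at most $(\mu+2\mu)\cdot7\delta/\mu=21\delta$. Inconsistent pairs add at most $\delta$. ∎

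**Lemma 3 (Reading Off a Singleton).** Let $b\ge1$, and let $r\in[-1,1]^k$ have at most $b$ nonzero entries. There is a real function $\chi_r$ on subsets of $[k]$, with $|\chi_r|\le7\sqrt b$, such that $\mathbb E[\phi_S(C)\chi_r(C)]$ equals $0$ for $S=\emptyset$, equals $r_j$ for $S=\{j\}$, and lies in $[-1,1]$ for every $S$.

*Proof.* Let $\xi_j=1$ if $j\notin C$ and $\xi_j=-1/3$ if $j\in C$. These variables are independent with mean zero. With $\iota=\sqrt{-1}$, set

$$\chi_r(C)=4\sqrt b\ \operatorname{Im}\prod_{j=1}^k\Big(1+\frac{\iota r_j\xi_j}{\sqrt b}\Big).$$

Then $|\chi_r|\le4\sqrt b\,(1+1/b)^{b/2}\le4\sqrt{eb}\le7\sqrt b$. By independence,

$$\mathbb E[\phi_S(C)\chi_r(C)]=4^{1-|S|}\sqrt b\ \operatorname{Im}\prod_{j\in S}\Big(1+\frac{\iota r_j}{\sqrt b}\Big),$$

which gives the first two claims. For $|S|=s\ge1$, telescoping shows that the last product is within $s\,2^{(s-1)/2}/\sqrt b$ of $1$. The expectation therefore has absolute value at most $s\,(\sqrt2/4)^{s-1}\le1$. ∎

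### A.4 Proof of Theorem 2

Let $r:[k]^2\to[-1,1]$. We compare $\mathbb Er(Y_p,Y_q)$ with $\mathbb Er(G_p,G_q)$. We may assume $r(i,j)=0$ whenever $q_j=0$, so that Lemma 3 applies to each row $r(i,\cdot)$.

Write $\mathbb E_C$ for the expectation over $(C_1,C_2)$ with the noise held fixed. For $1\le n<N$ define

$$\Lambda_n=\mathbb E_C\big[F_n(C)\,\chi_{r(Y_p,\cdot)}(C)\big],\qquad\Theta_n=\alpha_{n-1}+3\alpha_n-4\,\mathbb E_CF_n(C).$$

Call $(C_1,C_2)$ *good* if none of the pairs in (2) is broken, and neither is $(w^{n,C_1},w^{n,C})$ or $(w^{n,C_2},w^{n,C})$. Let $\delta_n$ be the probability, given the noise, that $(C_1,C_2)$ is not good. Then $\mathbb E\delta_n\le5\varepsilon$.

**Step 1: an inequality for each value of the noise.** We claim that

$$\big|\Lambda_n-(\alpha_{n-1}-\alpha_n)\,r(Y_p,Y_q)\big|\le3\Theta_n+437\sqrt b\,\delta_n. \tag{7}$$

If $\delta_n=1$, this holds because the left side is at most $8\sqrt b$ and $\Theta_n\ge-4$. So assume that a good pair exists. Then $\alpha_n\le\alpha_{n-1}$ by (3).

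It suffices to find a function $\phi$ with $\mathbb E_C|F_n(C)-\phi(C)|\le23\delta_n$ such that (7) holds without its last term when $F_n$ is replaced by $\phi$ in $\Lambda_n$ and $\Theta_n$. Undoing that replacement costs at most $(7\sqrt b+12)\cdot23\delta_n\le437\sqrt b\,\delta_n$.

If $\alpha_n=\alpha_{n-1}$, let $\phi$ be this constant. By (3), it agrees with $F_n(C)$ on good pairs. Both sides of the required inequality are zero, since $\mathbb E_C\chi_{r(Y_p,\cdot)}(C)=0$.

Otherwise $\alpha_{n-1}=1$ and $\alpha_n=0$. For $C'\subseteq[k]$ and $y=Y_{w^{n,C'}}$, set

$$J(C')=\begin{cases}y&\text{if }w^{n,C'}_y>w^{n-1}_y,\\ \bot&\text{otherwise.}\end{cases}$$

Then $J(C')\in C'\cup\{\bot\}$. Consider a good pair, and let $y=Y_{w^{n,C}}$.

- If $J(C)\in C_s\cup\{\bot\}$, then $w^{n,C_s}_y=w^{n,C}_y$. Hence $Y_{w^{n,C_s}}=y$ and $J(C_s)=J(C)$. So the pair is consistent in the sense of Lemma 2.
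- If $F_n(C)=1$, then $w^{n,C}_y=p_y\le w^{n-1}_y$, so $J(C)=\bot$.
- If $J(C)=\bot$, then $w^{n,C}_y=w^{n-1}_y$, so $Y_{w^{n-1}}=y$. As $\alpha_{n-1}=1$, this gives $F_n(C)=1$.

The last two points and (3) show that, on good pairs,

$$F_n(C)=\mathbf 1\{J(C)=\bot\}\,\mathbf 1\{Y_q\notin C\}.$$

Let $\phi$ be the function supplied by Lemma 2, multiplied by $\mathbf 1\{Y_q\notin C\}$. Then $\mathbb E_C|F_n-\phi|\le23\delta_n$, and either $\phi=0$ or $\phi=\phi_S$ with $Y_q\in S$.

We check the required inequality using Lemma 3. If $S=\{Y_q\}$, both sides are zero. If $\phi=0$ or $|S|\ge2$, the left side is at most $2$, while the right side is $3(1-4\mathbb E_C\phi)\ge9/4$. This proves (7).

**Step 2: averaging over the noise.** The expectations $\mathbb E\Theta_n$ and $\mathbb E\alpha_{N-1}$ depend only on the laws of single outcomes, so we may compute them under Gumbel-Max.

There, (4) shows that $\Theta_n=0$ unless $R\in[t_{n-1},t_n)$. In that case $\Theta_n=1-4^{1-s}$, where $s$ is the number of $j$ with $R_j<t_n$. Hence $\mathbb E\Theta_n\le\beta_n$. Also $\mathbb E\alpha_{N-1}=\beta_N$. Summing (7) over $n$ and using Lemma 1 gives

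$$\Big|\mathbb Er(Y_p,Y_q)-\sum_{n=1}^{N-1}\mathbb E\Lambda_n\Big|\le\frac{18}N+2185\sqrt b\,(N-1)\varepsilon .$$

Now replace $Y_p$ by $Y_{w^{n,C}}$ in the definition of $\Lambda_n$, and call the expectation of the result $\lambda_n$. By $(\star)$, the integrand changes only when $(p,w^{n,C})$ is broken. So $|\mathbb E\Lambda_n-\lambda_n|\le14\sqrt b\,\varepsilon$.

For each $C$, the new integrand is a function of the single outcome $Y_{w^{n,C}}$. Thus $\lambda_n$ is the same for all mechanisms. Applying the preceding bounds to our mechanism, and to Gumbel-Max with $\varepsilon=0$, gives

$$|\mathbb Er(Y_p,Y_q)-\mathbb Er(G_p,G_q)|\le\frac{36}N+2199\sqrt b\,(N-1)\varepsilon .$$

Maximizing over $r$ and halving, the total variation distance is at most $18/N+1100\sqrt b\,(N-1)\varepsilon$. This also holds trivially for $N=1$. By (5), the distance is at most

$$2\sqrt{19800}\;b^{1/4}\sqrt\varepsilon\le300\,b^{1/4}\sqrt\varepsilon.$$

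If $\varepsilon=0$, let $N\to\infty$. ∎

### A.5 Proofs of the Corollaries

*Corollary 1.* The first claim follows from Theorems 1 and 3(a). The second follows from Theorem 2 and the second bound in Theorem 3(b). For the last, $\varepsilon\sqrt k\to\infty$ forces $k\to\infty$. Apply the first bound in Theorem 3(b) with $\min\{\varepsilon,k^{-1/4}\}$ in place of $\varepsilon$, and use that $D_{\rm TV}$ is nondecreasing in $\varepsilon$. ∎

*Corollary 2.* Couple the two models, giving them the same initial state and action noise. Suppose their pairs of histories agree so far. Then their next pairs of states have laws $\mathcal L(Y_p,Y_q)$ and $\mathcal L(G_p,G_q)$ for the same $p$ and $q$. Couple these laws maximally. Theorem 2 and a union bound over the $T$ steps finish the proof. ∎

## Appendix B: Extremal Examples and Proof of Theorem 3

Both main constructions start from a stable rule whose marginals are slightly wrong, and then repair it.

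**Lemma 4 (Repair).** Let $(X_p)_{p\in\Delta_k}$ be random variables on one probability space, with values in $[k]\cup\{\bot\}$. Suppose that for all $p,q$ we have $P((X_p,X_q)\in V(p,q))=0$ and ${\rm TV}(\mathcal L(X_p),p)\le\eta$. Then there is a $2\eta$-stable mechanism with $P(Y_p\ne X_p)\le\eta$ for all $p$.

*Proof.* Adjoin an independent uniform variable to the noise. Use it to draw $Y_p$ from its conditional law given $X_p$ in a maximal coupling of $\mathcal L(X_p)$ and $p$. Almost surely, a forbidden switch requires $Y_p\ne X_p$ or $Y_q\ne X_q$. ∎

We also use a mixing observation. Run a mechanism with probability $\lambda$ and Gumbel-Max otherwise, including the coin in the noise. This multiplies $\varepsilon(f)$, $d_{\rm ev}(f)$ and $d_{\rm TV}(f)$ by $\lambda$. Hence, for either distance,

$$D(k,\lambda\varepsilon)\ge\lambda D(k,\varepsilon)\qquad(0\le\lambda\le1). \tag{8}$$

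For example, take $p=(\frac12,\frac12,0,\dots)$ and $q=(\frac13,\frac23,0,\dots)$. Modify Gumbel-Max to use independent noise at the single input $q$. Then $P(Y_p=2,Y_q=1)=1/6$, whereas the Gumbel-Max value is $0$. Every mechanism is $1$-stable, so (8) gives

$$D_{\rm ev}(k,\varepsilon)\ge\varepsilon/6\qquad\text{for all }k\ge2. \tag{9}$$

### B.1 Part (a): Perturbed Pairwise Comparisons

Let $\rho$ be the density of $(g_1,\dots,g_4)$, which is smooth and positive. Fix a smooth, compactly supported $\Gamma\ge0$ on $\mathbb R^4$ with $\Gamma(0)>0$. Define an antisymmetric $k\times k$ array of functions of the first four coordinates by

$$\psi_{12}=\frac{\partial_3\Gamma}\rho,\qquad\psi_{23}=\frac{\partial_1\Gamma}\rho,\qquad\psi_{31}=\frac{\partial_2\Gamma}\rho,$$

with $\psi_{ij}=0$ if $i\ge4$ or $j\ge4$. For $s>0$, say that $i$ *beats* $j$ at $p$ if

$$p_i\,e^{g_i}>p_j\,e^{g_j+s\psi_{ij}(g)}.$$

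By antisymmetry, two categories cannot beat each other. Let $X_p$ be the category that beats all others, or $\bot$ if there is none.

**Stability.** Suppose $X_p=i$ and $X_q=j$ are distinct categories. Multiplying the inequalities "$i$ beats $j$ at $p$" and "$j$ beats $i$ at $q$" gives $p_iq_j>q_ip_j$. So no forbidden switch occurs.

**Marginals.** For $i\ge4$, we have $P(X_p=i)=p_i$ exactly. For $i\le3$, the vector field $(\psi_{i1},\dots,\psi_{i4})$ is smooth and compactly supported. Since mixed partial derivatives commute, it satisfies

$$\sum_j\partial_j(\rho\,\psi_{ij})=0.$$

Its flow therefore preserves the density $\rho$. Let $g'$ be the image of $g$ under this flow at time $s$, so that $g'$ is again a vector of independent standard Gumbels.

Only the two coordinates $j\in\{1,2,3\}\setminus\{i\}$ move. For these, Taylor's theorem gives
$$|g'_j-g_j-s\psi_{ij}(g)|\le Ls^2,$$
where $L>0$ depends only on $\Gamma$.

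The event that $i$ maximizes $p_je^{g'_j}$ has probability $p_i$. Up to a null set, it differs from $\{X_p=i\}$ only if $g'_i-g'_j$ is within $Ls^2$ of $\log(p_j/p_i)$ for one of these two $j$ with $p_ip_j>0$. The difference of two independent Gumbels has density at most $1/4$. Thus $|P(X_p=i)-p_i|\le Ls^2$, and

$${\rm TV}(\mathcal L(X_p),p)=\sum_i\big(p_i-P(X_p=i)\big)_+\le3Ls^2 .$$

**A counterfactual that moves at first order.** Let $p$ be uniform on $\{1,2\}$ and $q$ uniform on $\{3,4\}$. The Gumbel-Max probability of the pair $(1,3)$ is $1/4$, while

$$P(X_p=1,X_q=3)=P\big(g_1>g_2+s\psi_{12}(g),\ g_3>g_4\big).$$

For small $s$, the function $x_1\mapsto x_1-x_2-s\psi_{12}(x)$ is increasing. Its zero is at $x_2+s\psi_{12}(x_2,x_2,x_3,x_4)+O(s^2)$, uniformly in the other coordinates. The Gumbel density is bounded and Lipschitz, so integrating over $x_1$ first gives

$$P(X_p=1,X_q=3)=\frac14-s\iiint_{x_3>x_4}\partial_3\Gamma(u,u,x_3,x_4)\,du\,dx_3\,dx_4+O(s^2)=\frac14+\kappa s+O(s^2),$$

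where $\kappa=\iint\Gamma(u,u,v,v)\,du\,dv>0$.

Lemma 4 now gives a $6Ls^2$-stable mechanism with $d_{\rm ev}\ge\kappa s-O(s^2)$. None of the constants depends on $k$. Taking $s=\sqrt{\varepsilon/(6L)}$ proves (a) for all $\varepsilon$ below an absolute constant. Larger $\varepsilon$ are covered by monotonicity after decreasing $c$. ∎

### B.2 Part (b): Noise with Few Values

For $x\in\mathbb R^k$, let $a_p(x)$ be the smallest index maximizing $\log p_j+x_j$. Let $\mathcal H$ be the class of sets $\{x:a_p(x)\in A\}$, for $p\in\Delta_k$ and $A\subseteq[k]$.

**The class has VC dimension less than $6k$.** Fix points $x^1,\dots,x^n$. We claim that the sequence $y_t=a_p(x^t)$ is determined by the number of times each label occurs.

Suppose $y'_t=a_{p'}(x^t)$ has the same counts. Then $p$ and $p'$ are both positive on every label used. Summing the inequalities

$$\log p_{y_t}+x^t_{y_t}\ge\log p_{y'_t}+x^t_{y'_t}$$

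gives $\sum_tx^t_{y_t}\ge\sum_tx^t_{y'_t}$. By symmetry, equality holds, so each of the summed inequalities is an equality. The tie rule gives $y_t\le y'_t$, and symmetry gives $y_t=y'_t$. This proves the claim.

Hence $\mathcal H$ cuts out at most
$$2^k\binom{n+k-1}{k-1}\le\Big(\frac{2e(n+k)}k\Big)^k$$
subsets of the $n$ points. For $n=6k$ this bound is $(14e)^k<2^{n}$, as required.

**Subsampling the noise.** We use the following standard bound (Vershynin, 2018, Theorem 8.3.23). For a class of sets of VC dimension $d\ge1$ and $n$ independent samples from a common law, the expected largest difference between empirical and true probabilities is at most an absolute constant times $\sqrt{d/n}$.

Apply it to $\mathcal H$ and the law of $g$. We obtain $n=O(k/\varepsilon^2)$ fixed points such that, for $x$ drawn uniformly from them, $X_p=a_p(x)$ satisfies

$${\rm TV}(\mathcal L(X_p),p)\le\varepsilon/2\qquad\text{for every }p.$$

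If $X_p=i\ne j=X_q$, then $p_ie^{x_i}\ge p_je^{x_j}$ and $q_je^{x_j}\ge q_ie^{x_i}$. Both left sides are positive, and the tie rule makes one inequality strict. So no forbidden switch occurs, and Lemma 4 gives an $\varepsilon$-stable mechanism.

Let $p$ and $q$ be uniform on disjoint sets of size $m=\lfloor k/2\rfloor$. Then $(G_p,G_q)$ is uniform on $m^2$ pairs. In contrast, $(Y_p,Y_q)$ lies in a fixed set of at most $n$ pairs with probability at least $1-\varepsilon$. Therefore

$$D_{\rm TV}(k,\varepsilon)\ge1-\varepsilon-\frac n{m^2}\ge1-\varepsilon-\frac K{k\varepsilon^2}$$

for an absolute constant $K$. This is the first bound.

If $k\ge64K$, put $\varepsilon_0=2\sqrt{K/k}\le1/4$. The first bound gives $D_{\rm TV}(k,\varepsilon_0)\ge1/2$. By (8) and monotonicity, $D_{\rm TV}(k,\varepsilon)\ge\frac12\min\{1,\varepsilon/\varepsilon_0\}$, which gives the second bound. If $k<64K$, the second bound follows from (9). ∎

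### B.3 Part (c): Two or Three Categories

The lower bound is (9). For the upper bound, fix $p,q$ and let

$$M_{ij}=P(Y_p=i,Y_q=j)-P(G_p=i,G_q=j).$$

If $k=2$, pad $M$ with a zero row and column. Every row and column of $M$ sums to zero.

If $p_iq_i=0$, then $M_{ii}=0$. Otherwise let $w=(p/p_i)\vee(q/q_i)$, and suppose that neither $(p/p_i,w)$ nor $(q/q_i,w)$ is broken. Then $Y_w\in\{Y_p,Y_q\}$, and $Y_w=i$ implies $Y_p=Y_q=i$. So the events $\{Y_w=i\}$ and $\{Y_p=Y_q=i\}$ differ with probability at most $2\varepsilon$, and they coincide almost surely for Gumbel-Max. Hence $|M_{ii}|\le2\varepsilon$.

Order the categories so that $q_i/p_i\in[0,\infty]$ is nondecreasing, placing those with $p_i=q_i=0$ anywhere. Every pair $(i,j)$ with $i>j$ is then forbidden, so $\sum_{i>j}|M_{ij}|\le\varepsilon$.

The second column, the second row and the first row give, in turn,
$$|M_{12}|\le3\varepsilon,\qquad|M_{23}|\le3\varepsilon,\qquad|M_{13}|\le5\varepsilon.$$
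Thus $\sum_{i,j}|M_{ij}|\le18\varepsilon$, and the total variation distance is at most $9\varepsilon$. ∎
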